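# The Optimal Regret of Online Linear Quadratic Control with Offline Data from a Similar System, with Its Leading Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data from an inexact simulator save exploration but introduce bias. We determine their net value for the linear quadratic regulator (LQR). The controller has $T$ online steps and an offline trajectory of length $S$ from an unknown system at distance $M_\delta$ from the plant. We give an algorithm with expected regret at most $\mathcal V+O(1+\nu^{31/32})$ for all $T,S,M_\delta$. Here $\nu=\min\{T/S+TM_\delta^2,\sqrt T\}$, and $\mathcal V$, of order $\nu$, is the value of an explicit convex program. When the dissimilarity is bounded in mean square, a lower bound on the Bayes regret matches $\mathcal V$, including its constant. When it is bounded surely, $\mathcal V$ is optimal within a factor of 12. For $S\ge T$ we obtain a closed form and an explicit threshold, of order $T^{-1/4}$ in $M_\delta$, at which probing starts to pay. Below that threshold the constant is exact under the sure bound too.

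## I. Introduction

Learning an LQR from scratch costs regret of order $\sqrt T$ [2]–[5]. A trajectory from a similar system should lower this cost. A designer then needs to know how much probing is still required, in which input directions, and how far to trust the offline estimate.

The closest work is by Bajaj, Jaiswal and Gupta [1], who formulated this problem. For $S\ge T$ and a prior satisfying an idealized posterior-sampling assumption, they state a Bayes regret bound for Thompson sampling. For well-excited data it is $\tilde O(\sqrt{T/S}+\sqrt T M_\delta)$. They give no lower bound. Lee, Rantzer and Matni [6] prove upper bounds under a misspecified basis for the dynamics, and [7] treats identification from similar systems. Regret rates with biased offline data are known for bandits, pricing and linear mixture MDPs [8]–[10]. Exact regret constants have been obtained for a particular LQR algorithm [11] and for a scalar repeated decision problem [12]. We know of no optimal constant for LQR with offline data.

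Several ingredients are borrowed. The parameter directions that leave the closed loop unchanged appear in [13] and [4], and [4] also regresses inputs on states to prove a lower bound. Designing inputs for the control cost follows [14]. A choice between immediate exploration and none was found for an approximate regret model in [15]. Pairing linear shrinkage with a least favorable Gaussian prior is Pinsker's method [16].

**Contributions:** Theorem V.1 bounds the regret on every instance by $\mathcal V$ plus a remainder of lower order. It needs neither $S\ge T$ nor an assumption on the prior. Theorem VI.1 gives the lower bounds, and Corollary 1 gives closed forms. The optimal order is the *square* of the expression in [1], capped at $\sqrt T$. This is smaller when that expression is below one. Where it is polynomially larger, no algorithm can meet the bound of [1] for all priors (Remark 1). As in [1], $T$ and $M_\delta$ are known. We additionally require the normalized offline Gram matrix to converge, because $\mathcal V$ depends on its limit.

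Sections II and III set up the model. Sections IV and V give the algorithm and its analysis, Section VI the lower bounds, and Section VII an example. Longer proofs are in the Appendix.

**Notation:** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|x\|_V^2=x^\top Vx$, and $\|Y\|_{L^p}=(\mathbb E\|Y\|_F^p)^{1/p}$. Boldface denotes $\mathbf Y=I_n\otimes Y$. A matrix with $n$ columns is identified with the vector of its stacked columns when needed, so $\mathbf YZ$ represents $YZ$. Positive constants $c,C$ may depend on the dimensions, $Q,R,x_1$ and the objects in the assumptions. They never depend on $T$, $S$ or $M_\delta$.

## II. Problem Formulation

### A. Classical LQR Design

Let $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $d=n+m$, $z_t=(x_t,u_t)$ and $\theta_*^\top=[A_*\ B_*]$. The plant and cost are
$$x_{t+1}=\theta_*^\top z_t+w_t,\qquad c_t=\|x_t\|_Q^2+\|u_t\|_R^2,$$
with $Q,R\succ0$, fixed $x_1$, and independent $w_t\sim\mathcal N(0,I)$.

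For stabilizable $\theta$, let $P$ be the stabilizing Riccati solution, and set
$$\Psi=R+B^\top PB,\quad K=-\Psi^{-1}B^\top PA,\quad F=A+BK,\quad \Gamma=\sum_{j\ge0}F^j(F^j)^\top,\quad J=\operatorname{Tr}P.$$
These are smooth on the open set of stabilizable parameters [17]. A subscript $*$ or $0$ means evaluation at $\theta_*$ or $\theta_0$. Define
$$N=[-K\ \ I]^\top,\qquad W=PF\Gamma F^\top P,\qquad \Omega=W\otimes\Psi^{-1}.$$
Let $\mathcal K$ be the linear map $h\mapsto\Psi^{1/2}\,\mathrm DK(\theta)[h]\,\Gamma^{1/2}$.

A perturbation $N\zeta$, with $\zeta\in\mathbb R^{m\times n}$, cannot be observed under the feedback $u=Kx$. The matrix $\Omega$ measures the cost of an error in these directions.

**Lemma 1.** $\mathbf N^\top\mathcal K^\top\mathcal K\mathbf N=\Omega$.

*Proof.* Along $N\zeta$ we have $\dot B=\zeta^\top$ and $\dot A+\dot BK=0$. Differentiate $P=Q+K^\top RK+F^\top PF$ and use $RK+B^\top PF=0$. This gives $\dot P=F^\top\dot PF$, so $\dot P=0$. Differentiating $RK+B^\top PF=0$ then gives $\dot K=-\Psi^{-1}\zeta PF$. Hence $\|\mathcal K\mathbf N\zeta\|^2=\operatorname{Tr}(\zeta^\top\Psi^{-1}\zeta W)$. ∎

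### B. Model and Problem Statement

The simulator obeys $\xi_{s+1}=(\theta^{\rm sim})^\top y_s+w_s^{\rm sim}$, where $y_s=(\xi_s,v_s)$ and $\xi_1$ is fixed. Its noise is standard Gaussian, white, and independent of the plant noise. A fixed causal rule, possibly randomized, chooses the inputs $v_s$. The controller receives the first $S$ transitions, denoted $\mathcal D$.

Let $\theta^\delta=\theta_*-\theta^{\rm sim}$. We call the condition $\|\theta^\delta\|_F\le M_\delta$ the *sure bound*. We keep the stability condition of [1].

**Assumption 1.** A known compact set $\mathcal Q$ of stabilizable parameters contains $\theta_*$, and $\|A_*+B_*K(\theta)\|\le\rho<1$ for all $\theta\in\mathcal Q$.

For fixed parameters, the regret is $\mathcal R(T)=\mathbb E\sum_{t\le T}(c_t-J_*)$. The Bayes regret $\mathcal R_\mu(T)$ is its average under a prior $\mu$ on $(\theta_*,\theta^{\rm sim})$.

**Problem 1.** Find the best achievable regret to first order, as a function of $T,S,M_\delta$, and an algorithm that attains it.

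Throughout we use the scales
$$r^2=M_\delta^2+1/S,\qquad \epsilon^2=\min\{r^2,T^{-1/2}\},\qquad \nu=T\epsilon^2,\qquad\gamma=\nu^{-1/16}.$$
They satisfy $\epsilon\le\gamma^8$ and $T\ge\nu^2$. Let $\ell_T=\sum_{t\le T}\|u_t-K_*x_t\|_{\Psi_*}^2$.

**Lemma 2.** For any policy of finite expected cost and $1\le j<T$,
$$(1-C/j)\,\mathbb E\ell_{T-j}-Cj\ \le\ \mathcal R(T)\ \le\ \mathbb E\ell_T+\|x_1\|_{P_*}^2 .$$

## III. Offline Data-Generation

Let $U_s=\sum_{j\le s}y_jy_j^\top$ and $\mathcal M_s=\sum_{j\le s}y_j(w_j^{\rm sim})^\top$. Let $\hat\theta_s$ be the least-squares estimate from $s$ transitions, using a pseudoinverse if needed.

**Assumption 2.** For a known $\lambda_0>0$ and some unknown $\Lambda$ with $\lambda_0I\preceq\Lambda\preceq\lambda_0^{-1}I$, we have $\|U_s/s-\Lambda\|_{L^4}\le\lambda_0^{-1}s^{-1/2}$ for all $s\ge1$.

**Lemma 3.**

(a) Suppose $x_{t+1}=F'x_t+B'\eta_t+w_t$, where $\eta_t,w_t$ are independent standard Gaussian sequences, independent of $(F',B',x_1)$. Suppose $\|F'\|\le\rho$, $\|B'\|\le C$ and $\|x_1\|_{L^8}\le C$. Then the regressors $(x_t,\eta_t)$ satisfy Assumption 2 for some constant $\lambda_0$, with $\Lambda=\operatorname{diag}(\Gamma',I)$ and $\Gamma'$ the stationary state covariance.

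(b) Under Assumption 2, $\|\mathcal M_s\|_{L^4}\le C\sqrt s$. The event $\mathcal A_s=\{\|U_s/s-\Lambda\|\le\lambda_0/2\}$ fails with probability at most $Cs^{-2}$, and
$$\|1_{\mathcal A_s}(\hat\theta_s-\theta^{\rm sim})\|_{L^4}\le \frac C{\sqrt s},\qquad \|1_{\mathcal A_s}(\hat\theta_s-\theta^{\rm sim}-(s\Lambda)^{-1}\mathcal M_s)\|_{L^2}\le \frac Cs .$$

By (a), any contracting feedback with added white noise satisfies Assumption 2. We take $\lambda_0$ small enough to cover the trajectory in step 2 of the algorithm below as well.

To state local optimality, fix $\bar\theta\in\mathcal Q$ and $\bar\Lambda$ with spectrum in $[\lambda_0,\lambda_0^{-1}]$. Let $\mathcal P(\bar\theta,\bar\Lambda)$ be the class of priors under which Assumptions 1 and 2 hold, $\theta_*$ and $\Lambda$ are within Frobenius distance $\gamma^2$ of $\bar\theta$ and $\bar\Lambda$, and
$$\mathbb E\|\theta^\delta\|_F^2\le M_\delta^2,\qquad \mathbb E\|\theta^\delta\|_F^4\le3M_\delta^4 .$$
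A single instance obeying both assumptions and the sure bound is a point mass in $\mathcal P(\theta_*,\Lambda)$.

## IV. Plan, Probe and Fuse (PPF-LQR) Algorithm

A *plan* is a probing matrix $X\succ0$ of size $m\times m$ together with a fusion matrix $L\in\mathbb R^{nm\times nd}$. Its cost at $(\theta,\Lambda)$ is
$$\Phi(X,L)=\operatorname{Tr}(\Psi X)+T\|\Omega^{1/2}(I-L\mathbf N)\mathbf X^{-1/2}\|_F^2+\frac TS\|\Omega^{1/2}L\boldsymbol\Lambda^{-1/2}\|_F^2+TM_\delta^2\|\Omega^{1/2}L\|^2. \tag{1}$$
The four terms account for probing, online variance, offline variance and worst-case bias. The function $\Phi$ is jointly convex. Define
$$\mathcal V(\theta,\Lambda)=\inf_{X,L}\Phi(X,L),\qquad \mathcal V^{\rm on}(\theta)=2m\sqrt{T\operatorname{Tr}W}.$$
Let $\Phi_\gamma$ and $\mathcal V_\gamma$ be obtained by replacing $\Omega$ with $\Omega+\gamma I$.

Call an $nd\times nd$ matrix $\Sigma\succeq0$ *feasible* if $\operatorname{Tr}\Sigma\le M_\delta^2$. Put
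$$\mathcal I(\Sigma)=\mathbf N^\top\big((S\boldsymbol\Lambda)^{-1}+\Sigma\big)^{-1}\mathbf N,\qquad f(\Sigma)=\inf_{X\succeq0}\Big\{\operatorname{Tr}(\Psi X)+T\operatorname{Tr}\big[\Omega(\mathbf X+\mathcal I(\Sigma))^{-1}\big]\Big\}.$$

**Lemma 4.**

(a) The function $f$ is concave, and $\mathcal V$ is its maximum over feasible $\Sigma$.

(b) $\max\{\mathcal V^{\rm on}-Cr^{-2},\ c\min\{1,\operatorname{Tr}W\}\nu\}\le\mathcal V\le\min\{\mathcal V^{\rm on},C\nu\}$.

(c) If $\nu\ge1$, then $\mathcal V_\gamma\le\mathcal V+C\sqrt\gamma\,\nu$, and every feasible $\Sigma$ satisfies
$$\sqrt\gamma\,\nu I+\mathcal I(\Sigma)\succeq c\sqrt\gamma\,\epsilon^{-2}I. \tag{2}$$

Let $\Pi$ map a parameter to a nearest point of $\mathcal Q$ in Frobenius norm. Let $\nu_0$ be a sufficiently large constant, and let $\eta_t\sim\mathcal N(0,I_m)$ be independent.

**Algorithm 1 (PPF-LQR).** Input: $T$, $M_\delta$, $\mathcal D$.

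1. If $\nu<\nu_0$, use the gain $K(\Pi\hat\theta_S)$ throughout and skip the remaining steps.
2. If $r^2>\epsilon^2/\gamma$, apply $u_t=K(\theta)x_t+\eta_t$ for $\lceil\gamma\sqrt T\rceil$ steps, with any fixed $\theta\in\mathcal Q$. Replace $\mathcal D$ by this trajectory, $S$ by its length, and $M_\delta$ by $0$.
3. *Plan.* Set $S_0=\lceil\gamma^2S\rceil$ and $\theta_0=\Pi\hat\theta_{S_0}$. Let $\Lambda_0$ be $U_{S_0}/S_0$ with eigenvalues clipped to $[\lambda_0,\lambda_0^{-1}]$. Choose $(X,L)$ that minimizes $\Phi_\gamma$ at $(\theta_0,\Lambda_0)$ to within $1$.
4. *Probe.* For $\tau=\lceil\gamma^4T\rceil$ steps apply $u_t=K_0x_t+(X/\tau)^{1/2}\eta_t$. Let $\theta^{\rm on}$ be the least-squares estimate from these steps.
5. *Fuse.* Set $\hat\theta=\theta^{\rm on}+\mathbf N_0L(\hat\theta_S-\theta^{\rm on})$. For the remaining steps use $K(\hat\theta)$ if $\|\hat\theta-\theta_0\|_F\le2\gamma$, and $K_0$ otherwise.

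Step 4 learns the closed loop accurately from the process noise alone. Step 5 therefore corrects $\theta^{\rm on}$ only in the directions $N_0\zeta$. The next two lemmas show that the plan is insensitive to the error in $\theta_0$, and that (1) bounds the error of $\hat\theta$.

**Lemma 5.** Let $\nu\ge\nu_0$ and fix $(\bar\theta,\bar\Lambda)$. There is a number $\bar b\in[0,C\nu]$ with the following property. Whenever $\theta_0,\Lambda_0$ are within $2\gamma^2$ of $\bar\theta,\bar\Lambda$, the plan in step 3 has $\Phi_\gamma\le\mathcal V(\bar\theta,\bar\Lambda)+C\sqrt\gamma\,\nu$, and the fourth term of $\Phi_\gamma$ is within $C\sqrt\gamma\,\nu$ of $\bar b$.

**Lemma 6.** Let $\nu\ge\nu_0$, $r^2\le\epsilon^2/\gamma$ and $\mu\in\mathcal P(\bar\theta,\bar\Lambda)$. Let step 4 start from a state of $L^8$ norm at most $C$, which may depend on $\mathcal D$. Then $\|\theta_0-\theta_*\|_{L^4}\le C\epsilon\gamma^{-3/2}$. Moreover, there are a random vector $Z$ and an event $E$ with $\mathbb P(E^c)\le C\gamma^2\epsilon^2$ such that:

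(a) on $E$, $\|\theta_0-\theta_*\|_F\le\gamma^2$ and $\|\hat\theta-\theta_*\|_F\le\gamma$;

(b) $\|1_E(\hat\theta-\theta_*)\|_{L^2}\le C\epsilon/\sqrt\gamma$ and $\|1_E(\hat\theta-\theta_*-\mathbf N_0Z)\|_{L^2}\le C\sqrt\gamma\,\epsilon$;

(c) $\mathbb E\operatorname{Tr}(\Psi_*X)+T\,\mathbb E[1_E\|Z\|_{\Omega_0}^2]\le\mathcal V(\bar\theta,\bar\Lambda)+C\sqrt\gamma\,\nu$.

## V. Regret Analysis

For $\nu\ge\nu_0$, write $\mathbb E\ell_T=\mathcal R_0+\mathcal R_1+\mathcal R_2$ for the contributions of steps 2, 4 and 5.

Suppose a gain $K'$ with $\|A_*+B_*K'\|\le(1+\rho)/2$ is used from a state $x$, and let $\Gamma'$ be its stationary state covariance. The state mean decays geometrically, and the state covariance stays below $\Gamma'$. The expected contribution to $\ell_T$ is therefore at most
$$T\|\Psi_*^{1/2}(K'-K_*)\Gamma'^{1/2}\|_F^2+C\|K'-K_*\|^2\|x\|^2. \tag{3}$$

**Lemma 7.** Under the conditions of Lemma 6, $\mathcal R_1\le\mathbb E\operatorname{Tr}(\Psi_*X)+C\gamma\nu$.

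*Proof.* By Lemma 4, $\operatorname{Tr}X\le C\nu\le C\tau$, so $\|x_t\|_{L^4}\le C$ in step 4. The probes are centered and independent of the past, and they contribute $\mathbb E\operatorname{Tr}(\Psi_*X)$. By Cauchy–Schwarz, the gain error contributes at most $C\tau\epsilon^2\gamma^{-3}\le C\gamma\nu$. ∎

**Lemma 8.** Under the same conditions, $\mathcal R_2\le T\,\mathbb E[1_E\|Z\|_{\Omega_0}^2]+C\sqrt\gamma\,\nu$.

*Proof.* The final gain is always within $C\gamma$ of $K_0$, so (3) applies. The second term of (3) has mean at most $C$, and $E^c$ contributes at most $CT\gamma^2\epsilon^2$ to the first.

On $E$ the gain is $K(\hat\theta)$. By Taylor's theorem, the Frobenius norm in (3) is at most $\|\mathcal K_0(\hat\theta-\theta_*)\|+C\gamma\|\hat\theta-\theta_*\|_F$. By Lemmas 1 and 6(b), its $L^2$ norm on $E$ is at most $(\mathbb E[1_E\|Z\|_{\Omega_0}^2])^{1/2}+C\sqrt\gamma\,\epsilon$. The first summand is at most $C\epsilon$ by Lemma 6(c). Squaring proves the claim. ∎

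**Theorem V.1.** Let Assumptions 1 and 2 hold and $\|\theta^\delta\|_F\le M_\delta$. For all $T,S\ge1$ and $M_\delta\ge0$, Algorithm 1 satisfies
$$\mathcal R(T)\le\mathcal V(\theta_*,\Lambda)+C\min\{\nu,\nu^{31/32}\}+C\|x_1\|^2 .$$
For every $\mu\in\mathcal P(\bar\theta,\bar\Lambda)$, the same bound holds for $\mathcal R_\mu(T)$ with leading term $\mathcal V(\bar\theta,\bar\Lambda)$.

*Proof.* The first claim is the point-mass case of the second. By Lemma 2 it suffices to bound $\mathbb E\ell_T$.

If $\nu<\nu_0$, then (3) and Lemma 3(b) give $\mathbb E\ell_T\le CT\min\{r^2,1\}$. This is at most $C\nu$, since either $\nu=Tr^2$ or $T=\nu^2$.

If $\nu\ge\nu_0$ and step 2 is skipped, add Lemmas 7 and 8, apply Lemma 6(c), and note that $\sqrt\gamma\,\nu=\nu^{31/32}$.

If step 2 is executed, then $\nu=\sqrt T=\epsilon^{-2}$ and $\mathcal R_0\le C\gamma\nu$. The new $S$ and $M_\delta$ leave $\epsilon$ unchanged and satisfy $r^2\le\epsilon^2/\gamma$. Conditionally on $\theta_*$, Lemmas 6–8 give $\mathcal R_1+\mathcal R_2\le\mathcal V^{\rm on}(\theta_*)+C\sqrt\gamma\,\nu$. The function $\sqrt{\operatorname{Tr}W}=\|PF\Gamma^{1/2}\|_F$ is Lipschitz on $\mathcal Q$. Lemma 4(b), applied with the original $r$, therefore gives $\mathcal V^{\rm on}(\theta_*)\le\mathcal V(\bar\theta,\bar\Lambda)+C\gamma\nu$. ∎

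Averaging the first claim bounds the Bayes regret under any prior that obeys the assumptions and the sure bound.

Let $\omega_1\ge\dots\ge\omega_n$ be the eigenvalues of $W$. Let $\psi_1\le\dots\le\psi_m$ be those of $\Psi^{1/2}(I+KK^\top)\Psi^{1/2}$.

**Corollary 1.** We have $\mathcal V_\infty\le\mathcal V\le\mathcal V_\infty+CT/S$, where
$$\mathcal V_\infty=\min_{s\ge0}\Big\{TM_\delta^2s^2+2\sqrt T\sum_{j=1}^m\Big[\sum_{i=1}^n\big(\sqrt{\omega_i}-s\sqrt{\psi_j}\big)_+^2\Big]^{1/2}\Big\}. \tag{4}$$
If $W\ne0$ and
$$M_\delta^2\le\psi_1/\sqrt{\omega_1T}, \tag{5}$$
then $\mathcal V_\infty=TM_\delta^2\omega_1/\psi_1$, which is approached with vanishing probing. If $\omega_1$ and $\psi_1$ are simple and (5) fails, then probing gives a strictly smaller value.

For $S\ge T$, the regime of [1], formula (4) gives $\mathcal V$ up to an additive constant. The proof shows that the $j$th input direction is probed exactly when the minimizer satisfies $s^2\psi_j<\omega_1$.

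## VI. Lower Bounds

**Assumption 3.** Assumptions 1 and 2 hold uniformly for $\theta_*$ and $\theta^{\rm sim}$ in a neighborhood of $\bar\theta$. There, $\Lambda$ is a Lipschitz function of $\theta^{\rm sim}$, with value $\bar\Lambda$ at $\bar\theta$. Also $W(\bar\theta)\ne0$.

This holds, for example, if $0<\|F(\bar\theta)\|<1$, $\mathcal Q$ is a small ball around $\bar\theta$, and $v_s=K(\bar\theta)\xi_s+\eta_s$. In this section and its proofs, $K,\Psi,\Gamma,N,W,\Omega,\mathcal K,\mathcal I,f,\mathcal V$ are evaluated at $(\bar\theta,\bar\Lambda)$, and $\nu$ exceeds a sufficiently large constant.

Every policy can be split into a fixed gain and a probing part. Let $T'=T-\lceil\sqrt\nu\rceil$, let $\hat K$ be the least-squares fit of $u_t$ on $x_t$ over $t\le T'$, and set
$$\hat X=\sum_{t\le T'}(u_t-\hat Kx_t)(u_t-\hat Kx_t)^\top,\qquad a=\Psi^{1/2}(\hat K-K)\Gamma^{1/2},$$
$$\hat\ell=\operatorname{Tr}(\Psi\hat X)+T\|a-\mathcal K(\theta_*-\bar\theta)\|_F^2 .$$

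**Lemma 9.** Let the parameters be random. Let $H$ be an event determined by them on which $\|\theta_*-\bar\theta\|_F\le\epsilon/\gamma$, and let $\mu$ be their law given $H$. If a policy has $\mathcal R_\mu(T)\le\mathcal V$, then there is an event $G\subset H$ such that $\mathbb P(H\setminus G)\le C\gamma$, $\|\hat K-K\|\le\gamma^6$ on $G$, and
$$\mathcal R_\mu(T)\ge\mathbb E[1_G\hat\ell]-C\gamma\nu .$$

**Theorem VI.1.** Let Assumption 3 hold. In each case below there is a prior $\mu\in\mathcal P(\bar\theta,\bar\Lambda)$ under which every policy, even one that knows $\mu$, has
$$\mathcal R_\mu(T)\ge\beta\,\mathcal V-C\nu^{31/32}.$$

(a) In general, $\beta=1$.

(b) The prior obeys the sure bound and $\beta=\max\{1/12,\,1-4k^{-1/4}\}$, where $k$ is the smallest multiplicity of an eigenvalue of $W$.

(c) If $S\ge T$ and (5) holds, the prior obeys the sure bound, $\theta^{\rm sim}=\bar\theta$, and $\beta=1$.

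Theorems V.1 and VI.1(a) together give
$$\inf_{\text{policies}}\ \sup_{\mu\in\mathcal P(\bar\theta,\bar\Lambda)}\mathcal R_\mu(T)=\big(1+O(\nu^{-1/32})\big)\,\mathcal V ,$$
however $S$ and $M_\delta$ scale with $T$. Algorithm 1 attains this value without knowing $\bar\theta$ or $\bar\Lambda$.

**Remark 1.** At $S=T$ and $M_\delta=T^{-1/4}$, the bound of [1] reads $\tilde O(T^{1/4})$, whereas part (b) forces regret of order $\sqrt T$. So that bound cannot hold for general priors. Its posterior-sampling assumption is restrictive: for a fixed simulator, it places almost all of $\mathcal Q$ within $M_\delta$ of $\theta^{\rm sim}$, because the sampler has positive density on $\mathcal Q$. In addition, the proof of [1, Lemma 5] treats $\max\{1,40M_K^2X_T^2/S\}$ as being of order $X_T^2/S$, which fails for large $S$. We use no result of [1].

## VII. Numerical Example

We evaluate (4) for the scalar system $A=B=Q=R=1$. Here $P=(1+\sqrt5)/2$, $\omega_1=1/\sqrt5$ and $\psi_1=(5+\sqrt5)/2$. After rounding,
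$$\mathcal V_\infty=\begin{cases}0.124\,TM_\delta^2,& M_\delta^2\le5.41/\sqrt T,\\ 1.337\sqrt T-3.618/M_\delta^2,&\text{otherwise.}\end{cases}$$
Probing begins when the regret reaches half of its limit as $M_\delta\to\infty$. Past that point, the simulator saves a multiple of $M_\delta^{-2}$.

## VIII. Conclusion

The convex program (1) gives the first-order regret of LQR with data from a similar system. It also prescribes the probing signal and the weight placed on the offline estimate. Its value is exact when the dissimilarity is bounded in mean square. Under the sure bound it is exact for $M_\delta=0$, and for $S\ge T$ below the threshold (5). In the other sure-bound cases we determine the constant only up to the factor in Theorem VI.1(b). Closing that gap and treating several simulators remain open.

## Appendix

### A. Proof of Lemma 2

Let $p_t=\mathbb E\|x_t\|_{P_*}^2$. The Riccati equation gives
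$$\mathbb Ec_t-J_*=\mathbb E\|u_t-K_*x_t\|_{\Psi_*}^2+p_t-p_{t+1}.$$
Summing proves the upper bound.

Let $x_t^\circ$ be the trajectory under $K_*$ with the same noise and initial state. Since $\|F_*\|\le\rho$, for every $t'$,
$$\sum_{t\le t'+1}\|x_t-x_t^\circ\|^2\le C\ell_{t'} . \tag{6}$$
Take $t'=T-j$ and $D=\sum_{t'<t\le T}\mathbb Ec_t$. For $t'<t\le T$, the identity above gives $p_{t'+1}\le D+p_t\le D+C\,\mathbb Ec_t$. Averaging over $t$ yields $p_{t'+1}\le(1+C/j)D$. Hence
$$\mathcal R(T)\ge\mathbb E\ell_{t'}-p_{t'+1}+D-jJ_*\ge\mathbb E\ell_{t'}-Cp_{t'+1}/j-Cj .$$
Finally, $p_{t'+1}\le C(1+\mathbb E\ell_{t'})$ by (6). ∎

### B. Proof of Lemma 3

(a) Couple $x_t$ with the stationary solution driven by the same noise. Their difference has $L^8$ norm at most $C\rho^{t-1}$, so the two Gram matrices differ by at most $C$ in $L^4$. Given $(F',B')$, the stationary regressors are Gaussian with geometrically decaying covariances. By Isserlis' formula, each Gram entry has variance at most $Cs$. For quadratic polynomials in Gaussian variables, the $L^4$ norm is at most three times the $L^2$ norm, which proves the claim.

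(b) The increments of $\mathcal M_s$ are conditionally Gaussian. The Burkholder–Davis–Gundy inequality gives $\mathbb E\|\mathcal M_s\|_F^4\le C\,\mathbb E(\operatorname{Tr}U_s)^2\le Cs^2$. Markov's inequality bounds $\mathbb P(\mathcal A_s^c)$. On $\mathcal A_s$ the error is $U_s^{-1}\mathcal M_s$, with
$$\|U_s^{-1}\|\le C/s,\qquad \|U_s^{-1}-(s\Lambda)^{-1}\|\le (C/s)\|U_s/s-\Lambda\| .$$
Cauchy–Schwarz completes the proof. The argument also allows a random $\Lambda$, as in (a). ∎

### C. Proofs of Lemmas 4 and 5

*Lemma 4(a).* The last term of (1) is the maximum of $T\operatorname{Tr}(\Omega L\Sigma L^\top)$ over feasible $\Sigma$. The resulting function is convex in $(X,L)$ and affine in $\Sigma$, and the feasible set is compact and convex. By Sion's minimax theorem we may exchange the infimum and the maximum.

With $Y=(S\boldsymbol\Lambda)^{-1}+\Sigma$, completing the square gives
$$(I-L\mathbf N)\mathbf X^{-1}(I-L\mathbf N)^\top+LYL^\top\succeq(\mathbf X+\mathcal I(\Sigma))^{-1},$$
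with equality at $L=(\mathbf X+\mathcal I(\Sigma))^{-1}\mathbf N^\top Y^{-1}$. So the inner infimum is $f(\Sigma)$. It is concave as an infimum of affine functions.

*Lemma 4(b).* Taking $L=0$ and minimizing over $X$ gives $\mathcal V^{\rm on}$. Since $N^\top N\succeq I$, every feasible $\Sigma$ has $\mathcal I(\Sigma)\succeq cr^{-2}I$. Taking $X=0$ in $f$ gives $\mathcal V\le CTr^2$.

For $\Sigma=M_\delta^2I/(nd)$ we have $\mathcal I(\Sigma)\preceq Cr^{-2}I$. Absorbing this matrix into $X$ gives $f(\Sigma)\ge\mathcal V^{\rm on}-Cr^{-2}$. For the other lower bound, either $\operatorname{Tr}X\ge\nu$, or $\mathbf X+\mathcal I(\Sigma)\preceq C\epsilon^{-2}I$ and the second term of $f$ is at least $c\nu\operatorname{Tr}W$.

*Lemma 4(c).* Inequality (2) holds because $\epsilon^{-2}$ equals $r^{-2}$ or $\nu$. Part (a) also applies to $\mathcal V_\gamma$. In that dual formula, replace $X$ by $X+\sqrt\gamma\,\nu I$. This costs at most $C\sqrt\gamma\,\nu$. By (2), the added $\gamma I$ costs at most $CT\gamma\epsilon^2/\sqrt\gamma=C\sqrt\gamma\,\nu$. ∎

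*Lemma 5.* Let $\bar N=N(\bar\theta)$ and $Y=I+(N_0-\bar N)[0\ \ I]$. Then $N_0=Y\bar N$ and $\|Y-I\|\le C\gamma^2$. The bijection $(X,L)\mapsto(X,L\mathbf Y)$ takes plans at $(\theta_0,\Lambda_0)$ to plans at $(\bar\theta,\bar\Lambda)$ and preserves $L\mathbf N$. The two matrices $\Omega+\gamma I$ agree within a factor $1\pm C\gamma$, and hence so does each term of $\Phi_\gamma$. The image of the chosen plan is therefore within $C\gamma\nu$ of optimal. Lemma 4(c) gives the first claim.

Suppose two plans are within $C\gamma\nu$ of optimal at $(\bar\theta,\bar\Lambda)$, with fourth terms $b$ and $b'$. That term is a squared seminorm, and the other terms are convex. So the midpoint costs at most their average cost minus $(\sqrt b-\sqrt{b'})^2/4$. It follows that $(\sqrt b-\sqrt{b'})^2\le C\gamma\nu$, and thus $|b-b'|\le C\sqrt\gamma\,\nu$. Take $\bar b$ to be the fourth term of any one such plan. ∎

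### D. Proof of Lemma 6

The hypotheses give $\epsilon\le r\le\epsilon/\sqrt\gamma$, $1/S_0\le\epsilon^2\gamma^{-3}$, $S_0\le2\gamma^2S$ and $1/\tau\le\gamma^{12}\epsilon^2$. Projection onto $\mathcal Q$ at most doubles the distance to $\theta_*$, and $\mathcal Q$ is bounded. Assumption 2 and Lemma 3 therefore give
$$\|\theta_0-\theta_*\|_{L^4}+\|\Lambda_0-\Lambda\|_{L^4}\le C\epsilon\gamma^{-3/2}.$$
Let $E_0$ be the event that both errors are at most $\gamma^2$. Then $\mathbb P(E_0^c)\le C\epsilon^4\gamma^{-14}\le C\gamma^2\epsilon^2$.

By Lemma 4 the plan always has $\Phi_\gamma\le C\nu$. With $Y=(I-L\mathbf N_0)\mathbf X^{-1/2}$, this implies
$$\operatorname{Tr}X\le C\nu\le C\tau,\qquad \|Y\|+r\|L\|\le C\epsilon/\sqrt\gamma,\qquad\|L\|\le C/\sqrt\gamma . \tag{7}$$

*Expansion.* Lemma 3 applies to the regression of $x_{t+1}$ on $(x_t,\eta_t)$ in step 4. Let $\mathcal E_1,\mathcal E_2$ be the two blocks of its error. Let $\mathcal A$ be the intersection of its Gram event with $\mathcal A_S$. On $\mathcal A$, changing the regressors back to $z_t$ gives
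$$\theta^{\rm on}-\theta_*=\begin{bmatrix}\mathcal E_1\\0\end{bmatrix}+N_0X^{-1/2}\sqrt\tau\,\mathcal E_2 ,$$
and hence
$$\hat\theta-\theta_*=(I-\mathbf N_0L)\begin{bmatrix}\mathcal E_1\\0\end{bmatrix}+\mathbf N_0\big(Y\sqrt\tau\,\mathcal E_2+L(\hat\theta_S-\theta^{\rm sim})-L\theta^\delta\big).$$
By (7), $\|1_{\mathcal A}(\hat\theta-\theta_*)\|_{L^4}\le C\epsilon/\sqrt\gamma$. Let $E=E_0\cap\mathcal A\cap\{\|\hat\theta-\theta_*\|_F\le\gamma\}$. Then
$$\mathbb P(E^c)\le C(\gamma^2\epsilon^2+S^{-2}+\tau^{-2}+\epsilon^4\gamma^{-6})\le C\gamma^2\epsilon^2 .$$
Define
$$Z_1=\tau^{-1/2}\sum_{\text{step 4}}\eta_tw_t^\top,\qquad Z_2=(S\Lambda)^{-1}(\mathcal M_S-\mathcal M_{S_0}),\qquad Z=YZ_1+LZ_2-L\theta^\delta .$$
By Lemma 3(b) and (7), the $L^2$ norm of $1_E(\hat\theta-\theta_*-\mathbf N_0Z)$ is at most
$$\frac{C(1+\epsilon)}{\sqrt{\gamma\tau}}+\frac{C\epsilon}{r\sqrt\gamma}\cdot\frac{1+\sqrt{S_0}}S\le C\sqrt\gamma\,\epsilon .$$
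This proves (a) and (b).

*Second moment.* Let $\mathcal F_0$ be generated by the parameters and the first $S_0$ transitions of $\mathcal D$. It determines $X$, $L$, $\theta_0$ and $E_0$. Given $\mathcal F_0$, the vectors $Z_1$ and $Z_2$ are centered and uncorrelated, and $Z_1$ has covariance $I$. On $E_0$, the conditional covariance of $Z_2$ is at most $(1+C\gamma+C\varkappa)(S\boldsymbol\Lambda_0)^{-1}$. Here $\varkappa=\mathbb E[\|U_S/S-\Lambda\|\mid\mathcal F_0]$ has mean at most $C\gamma$.

Compare term by term with (1) and apply Lemma 5. On $E_0$,
$$\operatorname{Tr}(\Psi_*X)+T\,\mathbb E[\|Z\|_{\Omega_0}^2\mid\mathcal F_0]\le\mathcal V(\bar\theta,\bar\Lambda)-\bar b+C(\sqrt\gamma+\varkappa)\nu+(\bar b+C\sqrt\gamma\,\nu)\frac{\|\theta^\delta\|_F^2}{M_\delta^2},$$
where the last term is omitted if $M_\delta=0$. The right side is nonnegative, and its mean is at most $\mathcal V(\bar\theta,\bar\Lambda)+C\sqrt\gamma\,\nu$. Off $E_0$, use $\operatorname{Tr}X\le C\nu$. This proves (c). ∎

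### E. Proof of Corollary 1

Let $q_i$ and $p_j$ be orthonormal eigenvectors for $\omega_i$ and $\psi_j$. Use the basis $\zeta_{ij}=\Psi^{1/2}p_jq_i^\top$. In it, the quadratic form $\Omega$ is diagonal with entries $\omega_i$. The vectors $N\zeta_{ij}$ are orthogonal with squared norms $\psi_j$.

Given a plan, let $\chi_j=p_j^\top\Psi^{1/2}X\Psi^{1/2}p_j$, and let $l_{ij}$ be the diagonal entries of $L\mathbf N$ in this basis. Apply Cauchy–Schwarz to each row of $I-L\mathbf N$ in the second term of (1), and test the fourth term on $N\zeta_{ij}$. This gives
$$\Phi\ge\sum_j\chi_j+T\sum_{i,j}\frac{\omega_i(1-l_{ij})^2}{\chi_j}+TM_\delta^2\max_{i,j}\frac{\omega_il_{ij}^2}{\psi_j}.$$
If the maximum is at most $s^2$, the best choice is $l_{ij}=\min\{1,s\sqrt{\psi_j/\omega_i}\}$, read as $1$ when $\omega_i=0$. The infimum over $\chi_j>0$ is then reached, or approached, at $\chi_j^2=T\sum_i(\sqrt{\omega_i}-s\sqrt{\psi_j})_+^2$. This yields (4).

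Conversely, take $X=\sum_j\chi_j\Psi^{-1/2}p_jp_j^\top\Psi^{-1/2}$. Let $L$ send $N\zeta_{ij}$ to $l_{ij}\zeta_{ij}$ and vanish on the orthogonal complement of these vectors. Equality then holds above, apart from the third term of (1), which is at most $CT/S$.

The objective in (4) is convex. It equals $TM_\delta^2s^2$ for $s\ge s_0=\sqrt{\omega_1/\psi_1}$. Its left derivative at $s_0$ is at most $2TM_\delta^2s_0-2\sqrt{T\psi_1}$, with equality for simple eigenvalues. This expression is nonpositive exactly under (5). ∎

### F. Proof of Lemma 9

Lemma 2 gives $\mathbb E[1_H\ell_{T'}]\le\mathcal R_\mu(T)+C\sqrt\nu\le C\nu$. Let $G$ be the part of $H$ on which
$$\ell_{T'}\le\nu/\gamma\qquad\text{and}\qquad\sum_{t\le T'}x_t^\circ x_t^{\circ\top}\succeq(1-\gamma)T\Gamma .$$
Markov's inequality and Lemma 3(a) give $\mathbb P(H\setminus G)\le C\gamma$. By (6) and $\nu/\gamma^2\le\gamma T$, on $G$ we have $\sum_{t\le T'}x_tx_t^\top\succeq(1-C\gamma)T\Gamma$.

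The least-squares residuals are orthogonal to the states, so
$$\ell_{T'}=\operatorname{Tr}(\Psi_*\hat X)+\sum_{t\le T'}\|(\hat K-K_*)x_t\|_{\Psi_*}^2 .$$
On $G$ this gives $\|\hat K-K_*\|\le C\epsilon/\sqrt\gamma$, and hence $\|\hat K-K\|\le C\epsilon/\gamma\le\gamma^6$.

Linearizing $K_*$ at $\bar\theta$ leaves a remainder of at most $C\epsilon^2/\gamma^2\le C\gamma\epsilon$. Using $\|p+q\|^2\ge(1-\gamma)\|p\|^2-\|q\|^2/\gamma$, we obtain $\hat\ell\le(1+C\gamma)\ell_{T'}+C\gamma\nu$ on $G$. Take expectations. ∎

### G. Proof of Theorem VI.1(a) and (b)

We may assume $r^2\le\epsilon^2/\gamma$. Otherwise replace $M_\delta^2$ by $\min\{M_\delta^2,\epsilon^2/(2\gamma)\}$ and $S$ by $\max\{S,\lceil2\gamma/\epsilon^2\rceil\}$. This only helps the controller and leaves $\nu$ unchanged. The new $r^2$ lies in $[\epsilon^2/(4\gamma),\epsilon^2/\gamma]$, so by Lemma 4(b) the value $\mathcal V$ drops by at most $C\gamma\nu$.

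*The prior.* Let $\Sigma_*$ be a feasible maximizer of $f$. For $\alpha\in[1/6,1]$, put
$$\Sigma=\alpha\big[(1-\gamma)\Sigma_*+\gamma M_\delta^2I/(nd)\big].$$
Since $f$ is concave and nonnegative, $f(\Sigma)\ge\alpha(1-\gamma)\mathcal V$. Draw $\theta_*\sim\mathcal N(\bar\theta,\epsilon^2\gamma^{-1}I)$ and $\theta^\delta\sim\mathcal N(0,\Sigma)$ independently, and set $\theta^{\rm sim}=\theta_*-\theta^\delta$.

Let $H$ require $\|\theta_*-\bar\theta\|_F\le\epsilon/\gamma$, together with $\|\theta^\delta\|_F\le\epsilon/\gamma$ in case (a), or $\|\theta^\delta\|_F\le M_\delta$ in case (b). Conditioning on $H$ only lowers the moments of $\|\theta^\delta\|_F$, so the conditional law $\mu$ is in $\mathcal P(\bar\theta,\bar\Lambda)$.

We may assume $\mathcal R_\mu(T)\le\mathcal V$ and take $G$ from Lemma 9. Expectations below use the unconditioned Gaussian law. Let
$$O=\{\|\hat K-K\|\le\gamma^6,\ \|U_S/S-\bar\Lambda\|\le\gamma\},\qquad G'=G\cap O .$$
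Assumptions 2 and 3 give $\mathbb P(G'^c)\le\mathbb P(H^c)+C\gamma$.

*The posterior.* Let $\mathcal F$ be generated by $\mathcal D$, the policy's randomness and the first $T'$ online transitions. The inputs are causal, so the likelihood is Gaussian in the parameters. Integrate out $\theta^\delta$. On $O\in\mathcal F$, the posterior of $\theta_*$ is Gaussian with precision
$$\mathcal J=\gamma\epsilon^{-2}I+(\mathbf U_S^{-1}+\Sigma)^{-1}+I_n\otimes\sum_{t\le T'}z_tz_t^\top .$$
The middle term is at most $(1+C\gamma)((S\bar{\boldsymbol\Lambda})^{-1}+\Sigma)^{-1}$. Its norm is at most $C/(\gamma\epsilon^2)$, by the isotropic part of $\Sigma$.

Let $\hat N=[-\hat K\ \ I]^\top$, so that $\hat N^\top z_t=u_t-\hat Kx_t$. Let $\mathcal H=\hat{\mathbf X}+\sqrt\gamma\,\nu I+\mathcal I(\Sigma)$. On $O$, by (2),
$$\hat{\mathbf N}^\top\mathcal J\hat{\mathbf N}\preceq\hat{\mathbf X}+(1+C\gamma)\mathcal I(\Sigma)+C\gamma\epsilon^{-2}I\preceq(1+C\sqrt\gamma)\mathcal H .$$
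We also have $\mathcal J^{-1}\succeq\hat{\mathbf N}(\hat{\mathbf N}^\top\mathcal J\hat{\mathbf N})^{-1}\hat{\mathbf N}^\top$. By Lemma 1, $\hat{\mathbf N}^\top\mathcal K^\top\mathcal K\hat{\mathbf N}\succeq\Omega-C\gamma^6I$. Using (2) again, on $O$,
$$\mathbb E[\hat\ell\mid\mathcal F]\ge\operatorname{Tr}(\Psi\hat X)+(1-C\sqrt\gamma)\,T\operatorname{Tr}(\Omega\mathcal H^{-1})-C\gamma\nu\ge f(\Sigma)-C\sqrt\gamma\,\nu .$$
The last step uses $\hat X+\sqrt\gamma\,\nu I$ as a candidate in the definition of $f$.

*Removing the bad event.* Given $\mathcal F$, $\hat\ell$ is a nonnegative constant plus a sum of squared Gaussian variables. Minkowski's inequality gives $\mathbb E[\hat\ell^2\mid\mathcal F]\le3\,\mathbb E[\hat\ell\mid\mathcal F]^2$. With $q=\mathbb P(G'^c\mid\mathcal F)$, Cauchy–Schwarz gives
$$\mathbb E[1_{G'}\hat\ell\mid\mathcal F]\ge(1-\sqrt{3q})_+\,\mathbb E[\hat\ell\mid\mathcal F].$$
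Off $O$ we have $q=1$. Jensen's inequality and Lemma 9 now yield
$$\mathcal R_\mu(T)\ge\alpha\big(1-\sqrt{3\,\mathbb P(H^c)}\big)\mathcal V-C\sqrt\gamma\,\nu . \tag{8}$$
For (a), take $\alpha=1$. Markov's inequality gives $\mathbb P(H^c)\le C\gamma$, and the claim follows.

For (b), note that $f$ is invariant under conjugating $\Sigma$ by $Y\otimes I_d$, for every orthogonal $Y$ that commutes with $W$. Averaging over this group gives a maximizer $\Sigma_*=\sum_j\Pi_j\otimes\Sigma_j$, where the $\Pi_j$ are the eigenprojections of $W$. Each of its eigenvalues has multiplicity at least $k$, so $\|\Sigma\|_F\le\alpha M_\delta^2/\sqrt k$.

The variable $\|\theta^\delta\|_F^2$ has mean at most $\alpha M_\delta^2$ and variance $2\|\Sigma\|_F^2$. By Chebyshev's inequality,
$$\mathbb P(H^c)\le\frac{2\alpha^2}{k(1-\alpha)^2}+C\gamma .$$
In (8), the choice $\alpha=1/6$ gives a factor of at least $(1-\sqrt6/5)/6>1/12$. For $k\ge256$, the choice $\alpha=1-k^{-1/4}$ gives at least $1-4k^{-1/4}$. ∎

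### H. Proof of Theorem VI.1(c)

Here $0<M_\delta\le C\epsilon$. With $\zeta_{11}$ from Appendix E, set
$$\zeta=(1-\sqrt\gamma)M_\delta\psi_1^{-1/2}\zeta_{11},\qquad h=N\zeta,\qquad D=T\|\mathcal Kh\|^2=(1-\sqrt\gamma)^2\,TM_\delta^2\omega_1/\psi_1 .$$
Let $\theta^{\rm sim}=\bar\theta$ and $\theta_*=\bar\theta+\varsigma h+\vartheta$. Here $\varsigma$ is a uniform sign, $\vartheta\sim\mathcal N(0,\sigma^2I)$ is independent of it, and $\sigma=\gamma M_\delta$. The event $H=\{\|\vartheta\|_F\le\sqrt\gamma M_\delta\}$ has probability at least $1-C\gamma$ and implies the sure bound. Let $\mu$ be the law given $H$, and take $G$ from Lemma 9 as before.

*Information about the sign.* Define
$$\Xi_t=\Big(\sigma^{-2}I+\sum_{j\le t}z_jz_j^\top\Big)^{-1},$$
$$\iota_t=\sigma^{-4}\operatorname{Tr}\big[h^\top(\sigma^2I-\Xi_t)h\big]=\min_{h'}\Big\{\sum_{j\le t}\|h'^\top z_j\|^2+\frac{\|h-h'\|_F^2}{\sigma^2}\Big\}.$$
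The sequence $\iota_t$ is nondecreasing, and $\iota_t$ is known before $x_{t+1}$ is observed. Write $\iota=\iota_{T'}$.

Let $\mathbb P_\pm$ and $\mathbb P_0$ be the laws of the data for $\varsigma=\pm1$ and $\varsigma=0$, with $\vartheta$ integrated out. Their predictive laws for $x_{t+1}$ are Gaussian with common covariance $(1+z_t^\top\Xi_{t-1}z_t)I$. The means under $\mathbb P_\pm$ and $\mathbb P_0$ differ by $\pm\sigma^{-2}h^\top\Xi_{t-1}z_t$. By the Sherman–Morrison formula, the one-step Kullback–Leibler divergence is $(\iota_t-\iota_{t-1})/2$.

Let $\kappa=\gamma^{-1/2}$, and stop observing just before the first transition with $\iota_t>\kappa$, or after $T'$ transitions. Let $\iota'\le\min\{\iota,\kappa\}$ be the value at the last observed transition. The mutual information between $\varsigma$ and the stopped data is at most the average divergence from $\mathbb P_0$, which is $\mathbb E\iota'/2$. By Pinsker's inequality, the posterior mean of $\varsigma$ has second moment at most $\mathbb E\iota'$. So every estimate $\varsigma'$ based on the stopped data satisfies
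$$\mathbb E[\iota'+(\varsigma'-\varsigma)^2]\ge1 .$$

Let $\hat\varsigma$ be $\langle a,\mathcal Kh\rangle/\|\mathcal Kh\|^2$ clipped to $[-1,1]$. Taking $\varsigma'=\hat\varsigma\,1\{\iota\le\kappa\}$ gives
$$\mathbb E\big[\min\{\iota,\kappa\}+(\hat\varsigma-\varsigma)^2\big]\ge\kappa/(\kappa+1).$$
The integrand is at most $\kappa+4$, and $\mathbb P(G^c)\le C\gamma$. Hence
$$\mathbb E\big[1_G\big(\iota+(\hat\varsigma-\varsigma)^2\big)\big]\ge1-C\sqrt\gamma . \tag{9}$$

*Conversion to regret.* On $G$, choosing $h'=\hat N\zeta$ gives $\iota\le(M_\delta^2/\psi_1)\operatorname{Tr}(\Psi\hat X)+C\gamma$. Condition (5) implies $DM_\delta^2/\psi_1\le1$, so $\operatorname{Tr}(\Psi\hat X)\ge D\iota-C\gamma\nu$. Also, on $H$,
$$T\|a-\mathcal K(\varsigma h+\vartheta)\|_F^2\ge(1-\sqrt\gamma)D(\hat\varsigma-\varsigma)^2-C\sqrt\gamma\,\nu .$$
Lemma 9 and (9) now give $\mathcal R_\mu(T)\ge D-C\sqrt\gamma\,\nu$. By Corollary 1 and $S\ge T$, this is at least $\mathcal V-C\sqrt\gamma\,\nu$. ∎
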